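# Age-Optimal Transmission of Long Markov Updates in a Discrete Memoryless Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we ask how fresh a monitor can keep an exact copy of a large state that changes gradually. An update consists of $k$ symbols, which evolve as independent copies of a finite irreducible Markov chain on a time scale of $k$ slots. The channel is any discrete memoryless channel with capacity $C>0$, and all causal codes are allowed, with or without feedback. We prove that the minimum time-average Age of Information (AoI) is $a^*k+o(k)$ as $k\to\infty$. The constant $a^*$ is the infimum cost of a cycle in a deterministic problem with a scalar state and single-letter mutual information constraints. We draw three consequences for this first-order term. For every such source and channel, it pays to start describing an update before it is sampled. For sliding-window sources, we evaluate $a^*$ in the limit of long windows, where both differential encoding and uniform sampling can lose an unbounded factor. For every fixed chain, $a^*\sim(2/\sqrt e)\,e^{(h-C)/\Lambda}$ as $C\to\infty$, where $h$ and $\Lambda$ are the entropy rate and the jump rate of the chain.

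**Index Terms**—Age of information, Markov sources, sequential source coding, preemption.

## I. Introduction

Replicated databases, shared maps and digital twins all keep a remote copy of a state that is much larger than one packet. The copy is often useful only if it is consistent, meaning that all of its entries refer to the same instant. Meanwhile, the original keeps changing while it is being transmitted. The freshness of such a copy is measured by the *Age of Information* (AoI) [1], the time elapsed since the instant that the copy describes.

AoI with coded updates of $k$ symbols has been analyzed for erasure channels in [2], [3]. Feng and Yang [4] allow the source to abandon a partly delivered update in favor of a new one, and show that the optimal decision has a threshold structure. Related dropping and preemption rules are studied in [5], [6]. In these models, an abandoned transmission is worthless, because it says nothing about later updates.

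When the state changes gradually, successive updates are correlated. Differential encoding exploits this by describing an update relative to its predecessor [7], [8]. Variable-length codes for Markov chains are designed in [9], and the loss of mutual information with age is studied in [10]. Correlation also changes the trade-off in [4]: symbols delivered before a switch now carry information about the new update. The source can therefore work on an update that does not exist yet.

In this paper, we determine the minimum AoI to first order in $k$, over all causal codes, when the symbols are independent copies of an arbitrary finite irreducible Markov chain. Our results are as follows.

1. The minimum AoI is $a^*k+o(k)$, where $a^*$ is given by a single-letter cycle formula. Feedback does not change $a^*$, and finite-dimensional truncations of the formula converge at an explicit rate (Theorem 1).
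2. Cycles that describe each update only after sampling it are strictly suboptimal for every source and channel (Theorem 2).
3. An explicit lower bound on $a^*$ holds for all sources (Theorem 3). Sliding-window sources attain it as the window grows, by delivering updates in bursts when the channel is good. Uniformly spaced updates can then be worse by an unbounded factor (Theorem 4).
4. As any fixed chain is slowed down, the ratio of $a^*$ to the first-order AoI of zero-wait differential encoding tends to the same constant $4/(3\sqrt e)\approx0.809$ (Theorem 5).

The limit $k\to\infty$ is always taken first, and the comparisons in items 2–4 are made within the cycle formula.

The closest information-theoretic work is sequential coding of correlated sources [11], [12], from which we take the form of the auxiliary variables and their single-letterization. Real-time tracking under mean-square error is solved in [13] for autoregressive sources. Our problem differs in two ways. First, the instants to be reproduced are chosen by the code and may depend on the data and the noise. Second, the horizon tends to infinity before $k$ does. We handle the first point with the change-of-measure method of [14], [15], and the second with a cold-start construction. The idea of sending a changing state before freezing it is familiar from pre-copy migration of virtual machines [16].

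## II. System Model and Problem Formulation

Let $X(t)$ be a stationary irreducible continuous-time Markov chain on a finite set $\mathcal X$, $|\mathcal X|\ge2$, with generator $Q$, transition matrices $P_t$ and stationary law $\mu$. The state $\mathbf X(t)$ consists of $k$ independent copies of $X(t)$. Blocks of dependent or dissimilar symbols are covered by enlarging $\mathcal X$. Slot $\ell=0,1,\ldots$ occupies the time interval $[\ell/k,(\ell+1)/k)$, and the update available at its beginning is $\mathbf X(\ell/k)$.

In each slot, the source makes one use of a finite-alphabet memoryless channel with capacity $C>0$ nats. Denote the output in slot $\ell$ by $B_\ell$. The input may be any function of the updates seen so far and of the past outputs $B^{\ell-1}$. The erasure channel of [4], with input alphabet $\mathcal X$ and success probability $p$, has $C=p\ln|\mathcal X|$.

At the beginning of slot $\ell$, the monitor may issue one report $(v,\hat{\mathbf x})$ computed from $B^{\ell-1}$, with time-stamp $v\in\{0,\ldots,\ell\}$. The report is *correct* if $\hat{\mathbf x}=\mathbf X(v/k)$. Let $u_\ell$ be the largest time-stamp among the correct reports so far, or $0$ if there is none. Our objective is to find

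$$\Delta_k=\inf_{\text{codes}}\ \limsup_{S\to\infty}\frac1S\sum_{\ell<S}\mathbb E[\ell-u_\ell].\tag{1}$$

Shared randomness is allowed. Wrong reports are not penalized, which only strengthens the converse. Our codes issue them with vanishing probability.

Throughout, we write

$$\mathcal H(t)=H(X(t)\mid X(0)),\qquad b=\frac{\ln|\mathcal X|}{C}.$$

### A. Cycle Formulation

We describe the operation between two consecutive sampling instants by one copy of the chain.

A *round* of length $T>0$ consists of *description times* $0<t_1<\cdots<t_m=T$ and finite-valued random variables $U_1,\ldots,U_m$. Put $t_0=0$, $X_j=X(t_j)$ and $U_0=X_0$. Write $X^j=(X_0,\ldots,X_j)$, and similarly for $U^j$. We require that $X_m$ be a function of $U^m$ and that

$$(X^{j-1},U^{j-1})\to X_{j-1}\to X_j\tag{2}$$

be a Markov chain for every $j$. Equivalently, $U_j$ can be drawn at time $t_j$ from a kernel given $(X^j,U^{j-1})$. We always realize a round in this way along a path of $X$. Its *rates* are

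$$\rho_j=I(X^j;U_j\mid U^{j-1})=H(X^{j-1}\mid U^{j-1})+\mathcal H(t_j-t_{j-1})-H(X^j\mid U^j).\tag{3}$$

For $Y,Y'\ge0$, the triple $(Y,T,Y')$ is *feasible* if some round of length $T$ satisfies

$$\max\{Y,t_j\}+\frac1C\sum_{j'\ge j}\rho_{j'}\le T+Y',\qquad 1\le j\le m.\tag{4}$$

Here $Y$ is the delay of the previous update and $Y'$ is the delay of the new one. Condition (4) says that a link which is busy until time $Y$ can carry all the descriptions by time $T+Y'$. A round is *plain* if $m=1$ and $U_1=X_1$, so that $\rho_1=\mathcal H(T)$. This is ideal differential encoding.

A *schedule* is a sequence of feasible triples $(Y_{i-1},T_i,Y_i)$, $1\le i\le n$, together with their rounds. Its sampling times are $s_i=T_1+\cdots+T_i$, its delivery times are $r_i=s_i+Y_i$, and its length is $L=s_n$. Its *area* is

$$J=\sum_{i=1}^nT_i\Big(\frac{T_i}2+Y_i\Big)=\int_0^L(r(x)-x)\,dx,\tag{5}$$

where $r(x)=r_i$ on $(s_{i-1},s_i]$. By (4), $C(r_i-r_{i-1})$ is at least the total rate of round $i$. Hence $r(x)$ is nondecreasing. Moreover, if all description times are measured from the start of the schedule, then

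$$t_j+\frac1C\sum_{j':\,t_j\le t_{j'}\le s_i}\rho_{j'}\le r_i\qquad\text{whenever }t_j\le s_i.\tag{6}$$

A *cycle* is a schedule with $Y_0=Y_n$, and its *cost* is $J/L$. Define

$$a^*=\inf_{\text{cycles}}\frac{\sum_iT_i(T_i/2+Y_i)}{\sum_iT_i}.\tag{7}$$

Let $a_N$ be the same infimum over cycles with at most $N$ description times in total. The plain cycle $(b,b,b)$ gives $a^*\le a_N\le3b/2$.

## III. Characterization of the Minimum AoI

A cycle may rely on a small delay that cannot be reached by simply running it, since it need not have spare capacity to drain a backlog. We first show that the initial delay can be removed at little cost. Call a cycle *cold* if $Y_0=Y_n=b$, its last round is plain, and $T_n>Y_{n-1}$.

**Lemma 1.** *Let $0<\epsilon<1$. Every schedule with $L\ge2b/\epsilon^2$ can be turned into a cold cycle with one more description time, length $L'\ge L$, and area*

$$J'\le(1+\epsilon)J+\epsilon bL+\frac{2b^2}{\epsilon^3}+\frac{(Y_n+3b)^2}2.\tag{8}$$

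**Proof:** We create spare capacity by ignoring a fraction $\epsilon$ of the symbols for a while.

Let $w=b/\epsilon$, and let $i$ be the first index with $s_i\ge w$. Realize the first $i$ rounds along one path. The descriptions of the earlier rounds determine the initial state of the next round. Given that state, the next round is independent of the past. Thus the concatenation is a single round with unchanged rates.

Using an independent coin, replace all of $U_1,U_2,\ldots$ in this round by an erasure symbol with probability $\epsilon$. In either case, append $X(s_i)$ to the last variable. Every rate is multiplied by $1-\epsilon$, and the last rate then increases by at most $\epsilon Cb$. By (6), the original rates sum to at most $Cr_i$. Since $r_i\ge w$, we have $b+(1-\epsilon)r_i\le r_i$. Together with (6), this shows that $(b,s_i,Y_i+\epsilon b)$ is feasible.

Add $\epsilon b$ to all later delays, which preserves (4). Then append a plain round of length $Y_n+2b$ with final delay $b$. The result is a cold cycle.

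The added delay costs $\epsilon bL$ in area, and the last round costs at most $(Y_n+3b)^2/2$. Merging raises $r(x)$ to $r_i$ on a subset of $[0,w]$, which costs at most $wr_i$. Finally, (5) gives

$$J\ge\int_w^{w+w/\epsilon}(r_i-x)\,dx\ge\frac w\epsilon\Big(r_i-\frac{2w}\epsilon\Big),$$

so $wr_i\le\epsilon J+2b^2/\epsilon^3$. ∎

**Lemma 2.** *Codes without feedback achieve $\limsup_k\Delta_k/k\le a^*$.*

**Proof:** Repeating a cycle many times and applying Lemma 1 shows that cold cycles approach $a^*$. Fix a cold cycle and a small $\zeta>0$. We operate in frames of length $L$. All times are rounded to slot boundaries, which changes the transition matrices by $o(1)$.

The first message of a frame is the uncompressed update at its start. This message also implements the last round of the preceding frame.

In each of the other rounds, let $\mathbf U_0=\mathbf X_0$, and suppose that $(\mathbf X^{j-1},\mathbf U^{j-1})$ is jointly typical. By (2) and the conditional typicality lemma [17, Sec. 2.5], so is $(\mathbf X^j,\mathbf U^{j-1})$ with probability tending to one. The covering lemma [17, Lemma 3.3] gives a codebook of $e^{k(\rho_j+\zeta)}$ words for each $\mathbf U^{j-1}$. With probability tending to one, it contains a word $\mathbf U_j$ that is jointly typical with $(\mathbf X^j,\mathbf U^{j-1})$. The index of this word is the message generated at time $t_j$. A typical tuple contains no letter of probability zero, so $\mathbf U^m$ determines $\mathbf X_m$ exactly.

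Send the messages in order, using block codes with vanishing maximal error probability. Each message gets $k\zeta/C$ more slots than it would need at rate $C$. By (4), update $i<n$ is reported by time $r_i+O(\zeta)+o(1)$. Since $r_{n-1}<L$, all transmissions end within the frame.

If a frame and its predecessor are free of errors, the area under the age curve in that frame is at most $J+O(\zeta)+o(1)$. This fails with probability $o(1)$. In all cases, the age is at most $\Gamma+1$ frame lengths, where $\Gamma$ counts the frames back to the latest earlier frame with a correctly decoded first message, or to the start of operation. The variable $\Gamma$ has a geometric tail, uniformly in large $k$. By the Cauchy–Schwarz inequality, errors add $o(1)$ to the expected area. Letting $\zeta\to0$ completes the proof. ∎

We now turn to the converse. Fix $0<\epsilon\le1/2$, and put

$$\eta=\lfloor\epsilon bk\rfloor/k,\qquad\nu=\lceil2\epsilon^{-5}\rceil,\qquad L_0=\nu\eta.$$

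For large $k$, we have $L_0\ge b\epsilon^{-4}$. Consider a deterministic code and a window of length $L_0$ starting at a slot boundary. Shift time so that the window is $[0,L_0]$, and call $\eta,2\eta,\ldots,\nu\eta$ the *checkpoints*.

A *pattern* is a list of $n\le\nu$ pairs $(s_i,\sigma_i)$ of slot boundaries in $(0,L_0]$, increasing in both coordinates, with $s_i\le\sigma_i$. We set $s_0=0$. The event $E$ of the pattern is that, for every $i$, the report issued at time $\sigma_i$ has content $\mathbf X(s_i)$.

**Lemma 3.** *The following holds for all large $k$, uniformly over codes, windows and nonempty patterns. If $\mathbb P(E)\ge e^{-\sqrt k}$, there is a schedule with sampling times $s_i$, at most $2\nu$ description times, and $r_i\le\sigma_i+2\eta$ for $1\le i\le n$.*

**Proof:** Let $\tilde{\mathbb P}=\mathbb P(\cdot\mid E)$, so that $D(\tilde{\mathbb P}\|\mathbb P)\le\sqrt k$. Tildes denote quantities under this law. We use Pinsker's inequality and the following fact [18]: $H(V\mid V')$ is uniformly continuous in total variation, with a modulus that depends only on the alphabet size of $V$. All $o(\cdot)$ terms below are therefore uniform.

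Let $0=t_0<t_1<\cdots$ list the $s_i$ and the checkpoints below $s_n$, and write $\mathbf X_j=\mathbf X(t_j)$. Let $Z_j$ consist of all channel outputs before time $t_j$ and all $\mathbf X(s_i)$ with $0\le s_i\le t_j$. Let $\mathbf S$ consist of all updates from the start of operation to the end of the window.

*The channel.* Let $d_\ell$ be the conditional divergence, given $(\mathbf S,B^{\ell-1})$, between the law of $B_\ell$ under $\tilde{\mathbb P}$ and the channel law. The chain rule gives $\sum_\ell d_\ell\le\sqrt k$. Thus $d_\ell\le k^{-1/4}$ in all but $k^{3/4}$ slots. In those slots, continuity gives $\tilde I(\mathbf S,B^{\ell-1};B_\ell)\le C+o(1)$. In the remaining slots, this quantity is bounded.

Suppose that $0<t_j\le s_i$. On $E$, the value of $Z$ at time $s_i$ is a function of $Z_{j-1}$ and the outputs in $[t_{j-1},\sigma_i)$. The chain rule and data processing now give

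$$\sum_{j':\,t_j\le t_{j'}\le s_i}\tilde I(\mathbf S;Z_{j'}\mid Z_{j'-1})\le kC(\sigma_i-t_{j-1})+o(k).\tag{9}$$

*The source.* Fix an interval $[s_{i-1},s_i]$ and renumber its times as $t_0,\ldots,t_m$. Let $\iota$ be an independent uniform coordinate, and let the subscript ${<}\iota$ select the preceding coordinates. Put $X_j=\mathbf X_{j,\iota}$ and $U_0=X_0$. For $j\ge1$, put

$$U_j=(\iota,Z_j,\mathbf X^j_{<\iota}),\qquad V_j=(\iota,Z_{j-1},\mathbf X^{j-1},\mathbf X_{j,<\iota}).$$

Under $\mathbb P$, the law of $\mathbf X_j$ given $(\mathbf X^{j-1},Z_{j-1})$ is the product of the transition laws of the chain. The chain rule over coordinates therefore yields

$$\tilde{\mathbb E}\,D\big(\tilde{\mathbb P}_{X_j\mid V_j}\,\big\|\,P_{t_j-t_{j-1}}(X_{j-1},\cdot)\big)\le k^{-1/2},\qquad D(\tilde{\mathbb P}_{X_j}\|\mu)\le k^{-1/2},\tag{10}$$

where the second bound also holds for $j=0$. By (10) and continuity,

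$$\tfrac1k\tilde H(\mathbf X_j\mid\mathbf X^{j-1},Z_{j-1})=\tilde H(X_j\mid V_j)=\mathcal H(t_j-t_{j-1})+o(1).\tag{11}$$

Since $U_j$ determines $U^{j-1}$, the chain rule also gives

$$\tilde H(X^j\mid U^j)=\tfrac1k\tilde H(\mathbf X^j\mid Z_j).\tag{12}$$

For $j=0$, both sides vanish.

Now define a round by running the true stationary chain and drawing $U_j$ from the kernel $\tilde{\mathbb P}_{U_j\mid X^j,U^{j-1}}$, chosen arbitrarily where it is undefined. The pair $(X^{j-1},U^{j-1})$ is a function of $V_j$. By (10) and convexity, the divergence of $\tilde{\mathbb P}_{X^m,U^m}$ from the new law is at most $(m+1)k^{-1/2}$. Append $X_m$ to $U_m$ under both laws. This adds no information under $\tilde{\mathbb P}$, and it makes the new law a valid round. By continuity, (3), (11) and (12), its rates satisfy

$$\rho_j=\tfrac1k\tilde I(\mathbf X^j;Z_j\mid Z_{j-1})+o(1)\le\tfrac1k\tilde I(\mathbf S;Z_j\mid Z_{j-1})+o(1).\tag{13}$$

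*The schedule.* Return to the global numbering. Set $r_0=0$, and let $r_i$ be the maximum of the left side of (6) over $0<t_j\le s_i$. Then $Y_i=r_i-s_i$ satisfies (4) in every round. By (9), (13) and $t_j-t_{j-1}\le\eta$, we get $r_i\le\sigma_i+\eta+o(1)$. ∎

**Lemma 4.** *If $0<\epsilon\le1/2$ and $N\ge5\epsilon^{-5}$, then $\liminf_k\Delta_k/k\ge a_N-45\epsilon b$.*

**Proof:** Let $u(t)$ be the sampling instant of the freshest correct report at time $t$, and let $A=\int_0^{L_0}(t-u(t))\,dt$. Let $s_1<\cdots<s_n$ be the distinct positive values of $u$ at the checkpoints. Let $\sigma_i$ be the time at which $u$ first equals $s_i$.

This random pattern takes at most $(kL_0+1)^{2\nu}$ values, and its event occurs whenever it is realized. Hence, with probability at least $1-(kL_0+1)^{2\nu}e^{-\sqrt k}=1-o(1)$, the realized pattern has $\mathbb P(E)\ge e^{-\sqrt k}$. Assume that this is the case, and put $z=L_0-s_n$.

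The area $A$ is at least the measure of $\{(x,t):0\le x\le t\le L_0,\ u(t)<x\}$. The points with $x>s_n$ contribute $z^2/2$. If $s_n<2b/\epsilon^2$, then $z\ge L_0/2$, and so $A/L_0\ge L_0/8\ge2b\ge a_N$.

Otherwise, take the schedule of Lemma 3. By construction, $u(t)\le s_{i-1}$ for $t\le\sigma_i-\eta$. Each $x\in(s_{i-1},s_i]$ thus contributes at least $r_i-3\eta-x$, and

$$A\ge J-3\epsilon bL_0+z^2/2.\tag{14}$$

Also, $Y_n\le z+b$. Lemma 1 turns this schedule into a cycle with at most $2\nu+1\le N$ description times, whose cost is at least $a_N$. Therefore,

$$\begin{aligned}a_NL_0\le J'+\tfrac32bz&\le(1+\epsilon)J+\epsilon bL_0+\frac{2b^2}{\epsilon^3}+\frac{(z+6b)^2}2\\&\le(1+\epsilon)\Big(J+\frac{z^2}2\Big)+\epsilon bL_0+\frac{38b^2}{\epsilon^3}.\end{aligned}$$

By (14) and $L_0\ge b\epsilon^{-4}$, we have $a_N\le(1+\epsilon)A/L_0+43.5\epsilon b$. Since $a_N\le3b/2$, this implies $A/L_0\ge a_N-45\epsilon b$.

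We have shown that $\mathbb E[A]/L_0\ge a_N-45\epsilon b-o(1)$, uniformly over windows and deterministic codes. Conditioning extends this to randomized codes. The average AoI in the window is at least $kA/L_0-1$ slots, and averaging over consecutive windows proves the lemma. ∎

**Theorem 1.** *For every source and channel of Section II, with or without feedback,*

$$\lim_{k\to\infty}\frac{\Delta_k}k=a^*.$$

*Moreover, $0\le a_N-a^*\le70\,bN^{-1/5}$, and $a_N$ is unchanged if each $U_j$ is restricted to at most $|\mathcal X|^N+N$ values.*

**Proof:** Since $a_N\ge a^*$, Lemmas 2 and 4 give the limit. They also give $a_N-a^*\le45\epsilon b$ with $\epsilon=(5/N)^{1/5}$, provided that $N\ge160$. For smaller $N$, the stated bound follows from $a_N\le3b/2$.

For the last claim, treat $j=1,\ldots,m$ in turn, and fix a value of $U^{j-1}$. Each value of $U_j$ determines a posterior law of $(X_1,\ldots,X_j)$. With the later kernels fixed, it also determines the conditional values of $H(X^{j'}\mid U^{j'})$ for $j'\ge j$. By Carathéodory's theorem, the averages of these quantities can be preserved using at most $|\mathcal X|^j+m$ values of $U_j$. By (3), all rates are unchanged, and $X_m$ remains a function of $U^m$. ∎

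Theorem 1 says that, to first order, the past matters at a sampling instant only through one number, the delay of the update just sampled.

## IV. Structure of the Optimal Policy

We begin with some notation. Define

$$\Lambda=\sum_{x\ne y}\mu_xQ_{xy},\qquad h=\sum_{x\ne y}\mu_xQ_{xy}(1-\ln Q_{xy}),$$

the jump rate and the entropy rate of the chain. Sums of this kind run over pairs with $Q_{xy}>0$. For a probability vector $\pi$ with positive entries, let

$$F(\pi)=\frac d{dt}H(\pi P_t)\Big|_{t=0}=\sum_{x\ne y}\pi_xQ_{xy}\ln\frac{\pi_x}{\pi_y}.\tag{15}$$

The function $F$ is convex by the log-sum inequality.

**Lemma 5.** *The function $\mathcal H$ is bounded, nondecreasing and concave. As $t\to0$,*

$$\mathcal H'(t)=h-\Lambda-\Lambda\ln t+o(1),\qquad\mathcal H(t)=t\,(h-\Lambda\ln t+o(1)).\tag{16}$$

**Proof:** We have $\mathcal H\le\ln|\mathcal X|$, and monotonicity follows from data processing. Next, $\mathcal H'(t)=\sum_z\mu_zF(P_t(z,\cdot))$. Applying Jensen's inequality to $P_{s+t}=P_sP_t$ and using $\mu P_s=\mu$ gives $\mathcal H'(s+t)\le\mathcal H'(t)$.

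In $F(P_t(z,\cdot))$, a term with $x=z$ equals $-Q_{zy}\ln(Q_{zy}t)+o(1)$. By irreducibility, every entry of $P_t$ is at least a constant times $t^{|\mathcal X|}$ for small $t$. The terms with $x\ne z$ are therefore $O(t\ln(1/t))$. This proves the first expansion, and integration gives the second. ∎

By Lemma 5, the equation $\mathcal H(t)=Ct$ has a unique positive root $T_{\rm d}$, and $\mathcal H(t)>Ct$ exactly when $0<t<T_{\rm d}$.

For a round, let $g(t)=H(X(t)\mid U^j)$ on $[t_j,t_{j+1})$, with $g(T)=0$. Let $g'$ denote its derivative between description times.

**Lemma 6.** *If a round makes $(Y,T,Y')$ feasible, then $g'\ge\mathcal H'$, and*

$$\mathcal H(T)\le C(T+Y'-Y),\tag{17}$$

$$\mathcal H(z)\le C(z+Y'),\qquad0<z\le T,\tag{18}$$

$$g(t)+\int_t^Tg'(s)\,ds\le C\big(T+Y'-\max\{Y,t\}\big),\qquad0\le t<T.\tag{19}$$

**Proof:** We have $g'(t)=\mathbb E F(\pi)$, where $\pi$ is the posterior of $X(t)$ given $U^j$. Since $U^j$ includes $X(0)$, Jensen's inequality gives $g'\ge\mathcal H'$.

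Let $t\in[t_j,t_{j+1})$, and put $R=\sum_{j'>j}\rho_{j'}$. By (4), $R$ is at most the right side of (19). Each $\rho_{j'}$ is at least $I(X_{j'};U_{j'}\mid U^{j'-1})$, which is the downward jump of $g$ at $t_{j'}$. Summing these jumps proves (19).

Data processing also gives $\rho_{j'}\ge I(X_m;U_{j'}\mid U^{j'-1})$. Thus $R\ge H(X_m\mid U^j)\ge\mathcal H(T-t)$. Taking $t=0$ and $t=T-z$ proves (17) and (18). ∎

We compare $a^*$ with two restricted classes of cycles. A cycle is *plain* if all its rounds are plain, and *uniform* if all its rounds have the same length. Denote the corresponding infimum costs by $a_{\rm pl}$ and $a_{\rm un}$.

**Corollary 1.** *In a plain cycle, every delay is at least $T_{\rm d}$. Hence $T_{\rm d}\le a_{\rm pl}\le3T_{\rm d}/2$. In a uniform cycle, the round length is at least $T_{\rm d}$.*

**Proof:** Let $Y_i$ be the smallest delay of a plain cycle. By (17), $T_i\ge T_{\rm d}$. Then (4) gives $Y_i\ge\mathcal H(T_i)/C\ge T_{\rm d}$. The plain cycle $(T_{\rm d},T_{\rm d},T_{\rm d})$ has cost $3T_{\rm d}/2$. For a uniform cycle, sum (17) over the rounds. ∎

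The cycle $(T_{\rm d},T_{\rm d},T_{\rm d})$ is zero-wait differential encoding. By Corollary 1, it is the best plain cycle with at most one update in flight, that is, with $T_i\ge Y_{i-1}$. It is thus the natural counterpart of the policies in [4], where an abandoned attempt acts as idle time. The next theorem shows that plain cycles fall short even if updates may be queued.

**Theorem 2.** *For every source and channel of Section II, $a^*<a_{\rm pl}$.*

**Proof:** Put $G=\mathcal H/C$. The function $G(T)-TG'(T)$ is nondecreasing, and it is positive because $G'(0+)=\infty$. Let $c$ be its value at $T_{\rm d}/2$. For $0<\theta\le T_{\rm d}/4$, set $\kappa=4\theta G(\theta)/(cT_{\rm d})$.

Given a plain cycle, replace each of its triples by

$$(\bar Y,\bar T,\bar Y')=\big((1+\kappa)Y-\theta,\ (1+\kappa)T,\ (1+\kappa)Y'-\theta\big).$$

We claim that the new triples are feasible.

If $T\le T_{\rm d}/2$, then $\bar Y\ge\bar T$ by Corollary 1. Since $G(\bar T)\le(1+\kappa)G(T)$, a plain round satisfies (4).

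If $T>T_{\rm d}/2$, concavity gives $G(\bar T)+\kappa c\le(1+\kappa)G(T)$. Feasibility of the original plain round then implies

$$G(\bar T)+\kappa c\le\min\{\bar T+\bar Y'-\bar Y,\ \bar Y'+\theta\}.\tag{20}$$

Use the two description times $t_1=\bar T-\theta$ and $t_2=\bar T$. Let $U_1$ equal $X_1$ with probability $\omega=\theta/G(t_1)$, and an erasure symbol otherwise. Let $U_2=X_2$. Since $t_1\ge T_{\rm d}/4$, we have $\omega\le4\theta/T_{\rm d}\le1$. The rates are

$$\rho_1/C=\theta,\qquad\rho_2/C=(1-\omega)G(\bar T)+\omega G(\theta)\le G(\bar T)-\theta+\kappa c.$$

With (20), this verifies (4) and proves the claim.

It follows that $a^*\le(1+\kappa)a_{\rm pl}-\theta$. Since $\kappa=o(\theta)$, a small $\theta$ gives the strict inequality. ∎

We next ask how large the gain can be. For $\gamma>0$, define

$$\psi(\gamma)=\min_{\beta\ge1}\Big(\gamma+\frac1{2\beta}+\frac{\gamma\beta}2\Big)=\begin{cases}\gamma+\sqrt\gamma,&\gamma\le1,\\(1+3\gamma)/2,&\gamma\ge1.\end{cases}$$

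**Theorem 3.** *For every source and channel of Section II, and every $0<w<T_{\rm d}$,*

$$a^*\ge w\,\psi\Big(\frac{\mathcal H(w)}{Cw}-1\Big).$$

**Proof:** Choose the time unit so that $w=1$, and let $\gamma$ be the argument of $\psi$. By concavity, $\mathcal H(t)/C\ge(1+\gamma)\min\{t,1\}$. Call a round short if $T<1$, and long otherwise. By (17) and (18), a short round has $Y'\ge Y+\gamma T$. A long round has $Y'\ge Y+1+\gamma-T$ and $Y'\ge\gamma$.

Every cycle therefore contains a long round. Split it cyclically into segments, each consisting of a possibly empty run of short rounds followed by one long round. Let the run have length $\beta-1$ and the long round have length $T$. The delay is at least $\gamma$ at the start of the run, and at least $\gamma(1+s)$ at a sampling time $s$ units later. Thus the segment has area at least

$$\gamma(\beta^2-1)/2+T(T/2+\gamma).$$

Let $\bar\beta$ and $\bar T$ be the averages over the segments. The increments of the delay sum to zero, so $\bar T\ge1+\gamma\bar\beta$. By Jensen's inequality, the average of $J-\psi(\gamma)L$ per segment is at least

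$$\gamma(\bar\beta^2-1)/2+\bar T(\bar T/2+\gamma)-\psi(\gamma)(\bar\beta-1+\bar T).$$

This expression increases in $\bar T\ge1+\gamma$, because $\psi(\gamma)<1+2\gamma$. At $\bar T=1+\gamma\bar\beta$, it equals

$$(1+\gamma)\bar\beta\Big(\gamma+\frac1{2\bar\beta}+\frac{\gamma\bar\beta}2-\psi(\gamma)\Big)\ge0.\qquad∎$$

If $Q$ is replaced by $\lambda Q$ and $\lambda\to\infty$, then $\mathcal H(w)\to H(\mu)$ for every $w>0$. Theorem 3 and Corollary 1 give $a^*\to3H(\mu)/(2C)$. For uniform symbols on the erasure channel, this recovers the familiar leading term $3k/(2p)$ for independent updates [2].

Theorem 3 is also tight far from that regime. In the *sliding-window source* of order $M$, a symbol records the last $M$ bits of a stream. That is, $\mathcal X=\{0,1\}^M$, and at the points of a Poisson process of rate $M$, the oldest bit is dropped and a new fair bit is appended. This chain is irreducible.

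**Theorem 4.** *Consider the sliding-window source over the erasure channel with alphabet $\mathcal X$ and fixed $p\in(0,1)$. Let $\gamma=(1-p)/p$. As $M\to\infty$,*

$$a^*\to\psi(\gamma),\qquad a_{\rm un}\to\frac{1+3\gamma}2,\qquad T_{\rm d}\to1+\gamma.$$

*In particular, $a_{\rm pl}/a^*$ and $a_{\rm un}/a^*$ are unbounded over sources and channels.*

**Proof:** Here $M\ln2=(1+\gamma)C$. If $K$ is the number of new bits in one time unit, then $\mathbb E(M-K)^+\le\sqrt M$. Conditioning on $K$ gives $\mathcal H(1)\ge(M-\sqrt M)\ln2$, so $\mathcal H(1)/C\to1+\gamma$.

For large $M$, it follows that $1<\mathcal H(1)/C\le T_{\rm d}\le1+\gamma$, which proves the third limit. Theorem 3 with $w=1$ gives $\liminf a^*\ge\psi(\gamma)$. Corollary 1 and (18) with $z=1$ give $\liminf a_{\rm un}\ge(1+\gamma)/2+\gamma$.

For the upper bounds, fix $\gamma'>\gamma$, a step $\theta=1/m$ with $m$ an integer, and a multiple $\beta\ge1$ of $\theta$. Take a round of length $T=1+\gamma'\beta$ with $t_j=T-1+j\theta$. Let $U_j$ list the bits that entered during $(t_j-\theta,t_j]$, keeping at most the last $M$. These variables satisfy (2), and

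$$H(U_j)\le M\theta\ln2+\ln(M+1).$$

Append $X(T)$ to $U_m$. Given the lists, its entropy is at most $\sqrt M\ln2$. For large $M$, all rates are therefore at most $(1+\gamma')\theta C$, and so is $\mathcal H(\theta)$. By (4), the triple $(\gamma'\beta+\theta,\,T,\,\gamma'+\theta)$ is feasible.

Follow this round by $(\beta-1)m$ plain rounds of length $\theta$, each raising the delay by $\gamma'\theta$. This closes a cycle of length $(1+\gamma')\beta$ and cost

$$\gamma'+\frac1{2\beta}+\frac{\gamma'\beta}2+O(\theta).$$

Let $M\to\infty$, then $\theta\to0$ and $\gamma'\to\gamma$. Optimizing over $\beta$ gives the first limit, and $\beta=1$ gives the second. Finally, $\psi(\gamma)\to0$ as $p\to1$, while $a_{\rm pl}\ge1$ and $a_{\rm un}\ge1/2$ for large $M$. ∎

For $p>1/2$, the optimal operation in this limit is bursty. The source delivers closely spaced updates while its delay slowly grows. It then skips part of the stream and rebuilds the window before it samples again.

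Our last result concerns sources that are slow relative to the channel. For the upper bound, the source describes the present by a synthetic past state, and refines this description successively in the sense of [19].

**Lemma 7.** *If $0<\theta<T_{\rm d}$ and $\mathcal H'(\theta)<C$, then*

$$a^*\le\frac{\mathcal H(\theta)}C+\frac{\mathcal H(\theta)-\theta\mathcal H'(\theta)}{2(C-\mathcal H'(\theta))}.\tag{21}$$

**Proof:** Define $T$ by $\mathcal H(\theta)+(T-\theta)\mathcal H'(\theta)=CT$. Since $\mathcal H(\theta)>C\theta$, we have $T>\theta$. Let $d=(T-\theta)/m$ and $t_j=\theta+jd$ for $1\le j\le m$. For $j<m$, draw $U_j=u$ with probability

$$\frac{P_d(U_{j-1},u)\,P_\theta(u,X_j)}{P_{\theta+d}(U_{j-1},X_j)},$$

and let $U_m=X_m$. By induction, $X_j$ has law $P_{\theta+d}(U_{j-1},\cdot)$ given $U^{j-1}$. For $j<m$, it has law $P_\theta(U_j,\cdot)$ given $U^j$, and $U_j$ has law $\mu$. Hence

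$$\rho_j=\mathcal H(\theta+d)-\mathcal H(\theta)\le d\,\mathcal H'(\theta)\quad(j<m),\qquad\rho_m\le\mathcal H(\theta)+d\,\mathcal H'(\theta).$$

The total rate is at most $CT$, and the rates from $t_j$ onward sum to at most $C(T-t_j+d)+\mathcal H(\theta)$. Thus $(Y,T,Y)$ is feasible with $Y=\mathcal H(\theta)/C+d$. Let $m\to\infty$. ∎

The matching converse needs a sharp estimate of how quickly accurate knowledge of the state decays. It is an asymptotic inequality of the nonlinear log-Sobolev type studied in [20].

**Lemma 8.** *Let $\pi$ be a random probability vector with positive entries, mean $\mu$, and $\mathbb E H(\pi)\le v$. As $v\to0$, uniformly over such $\pi$,*

$$\mathbb E F(\pi)\ge h-\Lambda+\Lambda\ln\frac{\Lambda\ln(1/v)}v-o(1).$$

**Proof:** Put $K=\ln(1/v)$ and $\zeta=vK^2$. For small $v$, the events $\Omega_x=\{\pi_x\ge1-\zeta\}$ are disjoint. Outside their union, $H(\pi)\ge-\ln(1-\zeta)\ge\zeta$. That case thus has probability at most $K^{-2}$.

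On $\Omega_x$, we have $H(\pi)\ge(1-\pi_x)\ln(1/\zeta)$. Hence

$$\sum_x\mathbb E[1-\pi_x;\Omega_x]\le\frac v{\ln(1/\zeta)}=(1+o(1))\frac vK.\tag{22}$$

It follows that $\mu'_x:=\mathbb E[\pi_x;\Omega_x]=\mu_x-O(K^{-2})$, and so $\Lambda':=\sum_{x\ne y}\mu'_xQ_{xy}=\Lambda-O(K^{-2})$.

Outside $\Omega_x$, bound the term $(x,y)$ of (15) from below by $Q_{xy}\pi_x\ln\pi_x$. These terms contribute at least $-O(v)$ in expectation. Apply the log-sum inequality to the remaining terms, with numerators $Q_{xy}\pi_x$ and denominators $\pi_y$. By (22), this gives

$$\mathbb E F(\pi)\ge\Lambda'\ln\frac{\Lambda'\ln(1/\zeta)}v-\sum_{x\ne y}\mu'_xQ_{xy}\ln Q_{xy}-O(v).$$

The first logarithm is $O(K)$. Replacing $\Lambda'$, $\mu'$ and $\ln(1/\zeta)$ by $\Lambda$, $\mu$ and $K$ therefore changes the right side by $o(1)$. ∎

**Theorem 5.** *For every fixed chain of Section II, as $C\to\infty$,*

$$a^*=\Big(\frac2{\sqrt e}+o(1)\Big)e^{(h-C)/\Lambda},\qquad T_{\rm d}=(1+o(1))\,e^{(h-C)/\Lambda}.$$

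**Proof:** Since $T_{\rm d}\le b\to0$, the second formula follows from (16). Put $\tau=e^{(h-C)/\Lambda-1}$, so that $h-\Lambda-\Lambda\ln\tau=C$. We must show that $a^*/\tau\to\alpha:=2\sqrt e$.

Take $\theta=\sqrt e\,\tau$ in Lemma 7. By (16),

$$\mathcal H(\theta)/C\sim\theta,\qquad\mathcal H(\theta)-\theta\mathcal H'(\theta)\sim\Lambda\theta,\qquad C-\mathcal H'(\theta)\to\Lambda/2.$$

Thus (21) gives $a^*\le(\alpha+o(1))\tau$.

For the lower bound, measure $Y$, $T$ and $Y'$ in units of $\tau$. In each round, put $\varphi(s)=(g'(s\tau)-C)/\Lambda$. By (19) at $t=0$, we have $(\Lambda/C)\int_0^T\varphi\le Y'-Y$. These integrals therefore have a nonpositive sum over any cycle. It suffices to prove that, for each $\epsilon>0$ and uniformly over rounds,

$$Y'+\frac T2+\frac\alpha T\int_0^T\varphi(s)\,ds\ge\alpha-\epsilon-o(1).\tag{23}$$

Indeed, multiplying (23) by $T$ and summing over the cycle gives the desired bound on its cost.

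By (16) and $g'\ge\mathcal H'\ge0$, there is a constant $c\ge0$ such that $\varphi(s)\ge-\ln s-c$ for all $s$. The left side of (23) is then at least $Y'+T/2+\alpha(1-c-\ln T)$. So there is a constant $R\ge1$ such that (23) holds whenever $T>R$ or $Y'>R$.

Suppose now that $T,Y'\le R$, and put $y=Y'+\epsilon$. For large $C$, (19) gives

$$\frac{g(s\tau)}{C\tau}\le Y'-\frac\Lambda C\int_s^T\varphi\le Y'+\frac\Lambda CR(\ln R+c)\le y.$$

Apply Lemma 8 with $v=Cy\tau$. Since $y\in[\epsilon,R+\epsilon]$, we have $\Lambda\ln(1/v)/C\to1$ uniformly. Hence $\varphi(s)\ge-\ln y-o(1)$. On $(0,R]$, (16) also gives $\varphi(s)\ge-\ln s-o(1)$. With $x=\min\{T,y\}$, we obtain

$$\frac1T\int_0^T\varphi\ge-\frac1T\int_0^T\ln\min\{s,x\}\,ds-o(1)=\frac xT-\ln x-o(1).$$

Moreover, $Y'\ge x-\epsilon$ and $T/2+\alpha x/T\ge\sqrt{2\alpha x}$. Writing $x=e^{1/2+z}$, we have

$$x+\sqrt{2\alpha x}-\alpha\ln x=\sqrt e\,\big(e^z+2e^{z/2}-1-2z\big)\ge2\sqrt e=\alpha.$$

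This proves (23). ∎

For a fixed channel, replacing $Q$ by $\lambda Q$ is equivalent to replacing $C$ by $C/\lambda$ and rescaling time. Theorem 5 therefore shows that $a^*/(3T_{\rm d}/2)\to4/(3\sqrt e)$ as $\lambda\to0$. This requires neither symmetry nor reversibility of the chain.

## V. Numerical Results

In this section, we evaluate the limits in Theorem 4. Table I lists the AoI of the sliding-window source in units of $k$ slots. The entries come from the closed forms, not from simulation.

**Table I.** Limiting AoI of the sliding-window source.

| $p$ | Zero-wait differential, $3T_{\rm d}/2$ | Best uniform cycle, $a_{\rm un}$ | Optimum, $a^*$ |
|---|---|---|---|
| 0.5 | 3.000 | 2.000 | 2.000 |
| 0.8 | 1.875 | 0.875 | 0.750 |
| 0.9 | 1.667 | 0.667 | 0.444 |
| 0.99 | 1.515 | 0.515 | 0.111 |

Describing updates ahead of time saves one time unit at every $p$. Bursts give a further saving once $p>1/2$. At $p=0.99$, the optimum is more than 13 times smaller than the AoI of zero-wait differential encoding. The trend is opposite to that observed for independent updates in [4], where the benefit of switching shrinks as the channel becomes reliable.

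## VI. Conclusions

In this paper, we characterized the first-order minimum AoI of long updates whose symbols are independent copies of a finite irreducible Markov chain, over any discrete memoryless channel with positive capacity. Describing an update before it is sampled always lowers this first-order term. The gain approaches a universal factor for slow sources and is unbounded in general. Lower-order terms, efficient evaluation of $a^*$, and sources that do not split into independent blocks remain open.
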